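# Large-batch Gradients without the Batch: Optimal Microbatching for Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a microbatching method, called SPINDLE, that recovers the gradient of a smooth batch-normalized network on a batch of $B$ examples while holding only a constant number of them in memory. After one shuffled pass, its error is $O(\sqrt{\log B}/B)$. This is far below the sampling noise of the batch, and within a logarithmic factor of the order $1/B$ at which a single example matters. The usual practice of normalizing each microbatch separately leaves an error that does not shrink with $B$.

The method treats the forward statistics, the backward statistics and the gradient as one fixed point. It tracks this point over chunks that first grow and then shrink. Every additional pass gains a factor of nearly $\sqrt B$.

We prove two lower bounds that apply to all algorithms with limited memory. With room for $M$ examples, the optimal one-pass error is $\Theta(\sqrt{\log(B/M)}/B)$. For every fixed number of passes $p$, it is $B^{-(p+1)/2}$ up to logarithmic factors, even if memory holds a small constant fraction of the batch. Worst-case accuracy is therefore almost independent of the microbatch size.

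## 1 Introduction

Gradient accumulation lets a device train on a batch that does not fit in its memory. It is exact when examples do not interact. Batch normalization (Ioffe and Szegedy, 2015) and contrastive losses both break this condition.

In their work on BASIC, Pham et al. (2021) extended accumulation to the contrastive loss and identified two steps that remained inexact. First, normalization layers see the statistics of a microbatch instead of those of the batch. Second, Adam's second moment is approximated to avoid allocating a gradient buffer. To obtain exact updates, they turned to a hand-designed sharding scheme whose memory grows with the batch. This leaves a choice between a method that scales to any batch size and one that computes the intended update.

We determine how accurate a method of the first kind can be. Normalization is the main difficulty, because the statistics of each layer depend on those of all earlier layers. With $k$ such layers, the direct exact method makes $2k+1$ passes over the batch.

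**Overview of our method.** Once the batch statistics and their adjoints are frozen, examples can be processed independently. SPINDLE (**S**huffled **P**asses with **IN**creasing and **D**ecreasing **LE**ngths) revises the frozen values during the pass. After each revision, fresh examples estimate how the discarded ones would have responded. The revisions become small toward the end of the pass, so progressively fewer examples are needed to account for them.

**Overview of our theoretical results.** Table 1 summarizes the rates. The lower bounds allow arbitrary computation and arbitrary encodings of the examples in memory.

| Method | Passes | Worst-case gradient error |
|---|---|---|
| Separate statistics for each microbatch | $1$ | $\Omega(1/M)$ |
| Layer-by-layer evaluation | $2k+1$ | $0$ |
| **SPINDLE** | $1$ | $O(\sqrt{\log(B/M)}/B)$ |
| **Any algorithm**, room for $M$ examples | $1$ | $\Omega(\sqrt{\log(B/M)}/B)$ |
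| **SPINDLE**, constant $M$ | $p$ | $\widetilde O(B^{-(p+1)/2})$ |
| **Any algorithm**, room for $c_pB$ examples | $p\le k$ | $\Omega(B^{-(p+1)/2})$ |

*Table 1: Main results, with $p$ and the regularity constants of the network held fixed.*

**Overview of the consequences for training.** The estimate can be made exactly unbiased with slightly more than one pass in expectation. The method also covers a contrastive loss on top of normalized encoders. Replaying the last pass updates Adam's moments without a buffer and without further approximation.

## 2 Related Work

**Microbatching and rematerialization.** Huang et al. (2019) use microbatch statistics in pipelined training, as in the ghost normalization of Hoffer et al. (2017). Gao et al. (2021) and Pham et al. (2021) compute exact contrastive gradients in two passes when the encoders treat examples independently. Checkpointing (Griewank, 1992; Siskind and Pearlmutter, 2018) reduces the dependence of memory on depth, but a checkpoint of a batch-normalized layer still contains the whole batch.

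**Normalization with small batches.** Running estimates of forward or backward statistics appear in Ioffe (2017), Chiley et al. (2019) and Yan et al. (2020). Lian and Liu (2019) treat normalization as compositional optimization. These methods average over training steps. We compute the gradient of a given batch at given weights.

**Variance reduction.** Our recursion has the form used in SARAH (Nguyen et al., 2017), STORM (Cutkosky and Orabona, 2019) and ROOT-SGD (Li et al., 2022). Growing chunks appear in Frostig et al. (2015). Spending fewer samples on smaller corrections is the principle of multilevel Monte Carlo (Giles, 2008). Our later passes use control variates as in SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014).

**Differences between our work and finite-sum optimization.** Hannah et al. (2018) showed that a pass over a well-conditioned finite sum can reduce the error by a power of the number of terms. They also proved an oracle lower bound. Geometric improvement over passes is thus to be expected once our fixed-point formulation is available.

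To our knowledge, two things are new. We reach error near $1/B$ without revisiting any discarded example, and we establish the sharp rates against algorithms that see entire examples. The multi-pass lower bound borrows the round structure of pointer chasing (Nisan and Wigderson, 1993) and a separation argument in the style of Alon and Maass (1988).

## 3 Background on Batch-coupled Networks

A *batch-coupled network* with parameters $\theta$ maps examples $x_1,\dots,x_B$ to states $h_{i,0}=\psi_0(x_i;\theta)$. For $\ell=1,\dots,k$, it computes

$$
\mu_\ell=\frac1B\sum_{i=1}^B\phi_\ell(h_{i,\ell-1};\theta),\qquad h_{i,\ell}=\psi_\ell(h_{i,\ell-1},\mu_\ell;\theta).
$$

Its loss is $\mathcal L(\theta)=B^{-1}\sum_i\phi_{k+1}(h_{i,k};\theta)$. The maps may contain any number of ordinary layers, and the statistics $\mu_\ell$ may lie in Hilbert spaces. For batch normalization, $\phi_\ell$ returns each channel and its square.

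Our target is $g=\nabla\mathcal L(\theta)$ for a fixed, arbitrary batch. A *pass* reads each example once. The *error* of an estimate $\hat g$ is $(\mathbb E\|\hat g-g\|^2)^{1/2}$, where the expectation is over reading orders and internal randomness. Throughout, $c$ and $C$ are positive absolute constants.

Separate microbatch statistics fail on very simple networks. Let the batch contain equally many $+1$'s and $-1$'s, let $\mu_1$ be its mean, and take $\mathcal L=\theta\mu_1^2$. Then $g=0$, while random microbatches of size $M$ give the expected gradient $(B-M)/(M(B-1))$.

## 4 Batch Size Scaling with Growing and Shrinking Chunks

### 4.1 The Gradient as a Fixed Point

Run one example $x$ through the network with prescribed statistics $\mu$. Let $\Phi_\ell(x;\mu,\theta)$ be the resulting value of $\phi_\ell$. It depends on $\mu$ only through $\mu_1,\dots,\mu_{\ell-1}$. With multipliers $\nu_\ell$, define

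$$
H_x=\Phi_{k+1}+\sum_{\ell=1}^k\langle\nu_\ell,\Phi_\ell\rangle .
$$

For a vector $z=(\mu_1,\dots,\mu_k,\nu_k,\dots,\nu_1,g')$ with $2k+1$ blocks, set

$$
f_x(z)=(\Phi_1,\dots,\Phi_k,\ \nabla_{\mu_k}H_x,\dots,\nabla_{\mu_1}H_x,\ \nabla_\theta H_x).
$$

Evaluating $f_x$ takes one forward and one backward computation on $x$ alone. Write $f_i=f_{x_i}$. Each block of $f_i(z)$ depends only on earlier blocks of $z$, so the equation

$$
z^*=\frac1B\sum_{i=1}^Bf_i(z^*) \tag{1}
$$

has a unique solution. Its first $k$ blocks are the true statistics $\mu(\theta)$.

Its last block is $g$. Indeed, for every fixed $\nu$,

$$
\mathcal L(\theta)=\frac1B\sum_iH_{x_i}(\theta,\mu(\theta),\nu)-\langle\nu,\mu(\theta)\rangle ,
$$

and the middle $k$ blocks of (1) say that the derivative through $\mu(\theta)$ vanishes.

**Regularity.** Before evaluating $f_x$, we project each block onto a closed convex set that contains its possible true values. This does not change $z^*$. We assume that, for all admissible $x,x'$ and all $z,z'$,

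$$
\|f_x(z)_\ell-f_x(z')_\ell\|\le\sum_{j}N_{\ell j}\|z_j-z'_j\|,\qquad
\|f_x(z)_\ell-f_{x'}(z)_\ell\|\le\sigma_\ell . \tag{2}
$$

Here $N$ is nonnegative and strictly lower triangular, and $\sigma_\ell>0$.

For finite-dimensional $C^2$ layers and a compact set of inputs, the projection sets can be taken compact. Then (2) holds with constants independent of $B$. This includes batch normalization with a positive stabilizer, where a channel's two moments $(a,s)$ are projected onto $\{a^2\le s\le\text{const}\}$.

For $\eta\ge0$, define

$$
w=(I-(1+\eta)N)^{-1}\sigma,\qquad \kappa_\eta=w_{2k+1},\qquad\kappa=\kappa_0 .
$$

By (1) and (2), replacing one example changes $g$ by at most $\kappa/B$. Since $N^{2k+1}=0$, we also have $\kappa_{1/(2k)}\le e\kappa$.

### 4.2 The Algorithm

Fix $M$ and $\eta\in(0,1]$. Shuffle the batch and cut it into chunks $0,\dots,J$. Let $n_j$ count the examples in chunks $0,\dots,j$, with $n_0=M$. While $B-n_{j-1}>M$, chunk $j$ has size

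$$
b_j=\Big\lfloor\frac\eta8\min(n_{j-1},\,B-n_{j-1})\Big\rfloor .
$$

The remaining $b_J\le M$ examples form chunk $J$. Put $t_j=n_j-M$, and let $F_j$ be the average of the maps $f_i$ in chunk $j$.

> **Algorithm 1: One pass of SPINDLE**
>
> 1. Keep chunk $0$ in memory and solve $z^1=F_0(z^1)$. Set $T=0$ and $z^0=z^1$.
> 2. For $j=1,\dots,J-1$, stream chunk $j$ and set
> $$T\leftarrow T+t_jF_j(z^j)-t_{j-1}F_j(z^{j-1}),\qquad z^{j+1}\leftarrow\frac{MF_0(z^j)+T}{n_j}.$$
> 3. Keep chunk $J$ in memory and solve
> $$B\hat z=MF_0(\hat z)+t_JF_J(\hat z)+T-t_{J-1}F_J(z^{J-1}).$$
> 4. Return the last block of $\hat z$.

Steps 1 and 3 are solved block by block. Each is one forward and backward computation on the stored examples, with reweighted and shifted statistics in step 3.

The vector $T$ tracks the sum of $f_i$ over the discarded examples at the *current* iterate. Informally, when $r$ examples remain, the iterate moves by about $\sqrt r/B$. The next chunk estimates the effect of that move to relative accuracy $1/\sqrt r$. Each scale therefore contributes an error of about $1/B$.

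**Further passes.** Give an example in chunk $j$ the reference point $r_i=z^j$, using $r_i=\hat z$ for chunks $0$ and $J$. Accumulate $\bar f=B^{-1}\sum_if_i(r_i)$ during the pass. The next pass uses an independent shuffle and applies Algorithm 1 to

$$
\tilde f_i(z)=f_i(z)-f_i(r_i)+\bar f . \tag{3}
$$

These maps have the same average as the $f_i$. The reading orders are known to the algorithm, so it can identify each example's previous chunk.

**Cost.** There are $J=O(\eta^{-1}\log(B/M))$ chunks. The first pass uses $2B+O(MJ)$ single-example evaluations, and each later pass uses $3B+O(MJ)$. Memory holds $2M$ examples and $O(1)$ vectors of the size of $z$. Multiple passes also require $O(J)$ reference points. These contain statistics only, because $f_i$ ignores the gradient block.

## 5 Theoretical Results on the Roles of Passes and Memory

**Theorem 1.** *Assume (2). Let $0<\eta\le1$, $M\ge C\eta^{-4}$ and $B\ge4M$. For every batch and every $p\ge1$, the output $\hat g_p$ of pass $p$ satisfies*

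$$
\big(\mathbb E\|\hat g_p-g\|^2\big)^{1/2}\le\frac{\kappa_\eta}{\eta^2\sqrt B}\left(\frac{C\log(B/M)}{\eta^2B}\right)^{p/2}.
$$

*Proof.* See Appendices A.1 and A.2.

With $\eta=1$, the microbatch size is an absolute constant. With $\eta=1/(2k)$, one pass has error $O(k^3\sqrt{\log B})$ times the single-example bound $\kappa/B$. If $k\le B^{1/5}$ and $B$ is large, error $\varepsilon\le\kappa$ takes $O(1+\log(\kappa/\varepsilon)/\log B)$ passes. Depth then affects the pass count only through $\log\kappa$.

For the lower bounds, an *$S$-bit algorithm* retains at most $S$ bits between reads. It knows the network and has unlimited computation and free randomness. Its reading orders may be arbitrary, provided they are independent of the contents of the batch.

The hard instance is a *shift network* of depth $k$ and width $d$. Example $i$ carries its index and sign vectors $s_{i,1},\dots,s_{i,k+1}\in\{\pm1\}^{\mathbb Z_d}$. These define isometries

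$$
(X_{i,\ell}v)[r]=s_{i,\ell}[r]\,v[r+i].
$$

Starting from $\mu_0=d^{-1/2}\mathbf 1$, the network computes

$$
\mu_\ell=\frac1B\sum_iX_{i,\ell}\mu_{\ell-1},\qquad\mathcal L=\frac1B\sum_i\langle\theta,X_{i,k+1}\mu_k\rangle .
$$

Projecting the $\mu_\ell$ onto unit balls gives $\kappa\le2(k+1)$ and $\kappa_1\le2^{k+2}$, for all $B$ and $d$.

**Theorem 2.** *Take $k=1$, $d=B$ and $1\le M\le B/400$. Every one-pass algorithm with $2MB$ bits, the number of signs in $M$ examples, has error at least $c\sqrt{\log(B/M)}/B$ on some batch.*

**Theorem 3.** *Take $k=p\ge1$, let $d$ divide $B$, and put $\beta=(p+1)^{-p}/4$. Suppose that $\beta d\ge Cp^3\log(2B)$. Every $p$-pass algorithm with $S\le c\beta d^2/p^3$ bits has error at least*

$$
\tfrac12\,(\beta^2/B)^{(p+1)/2}
$$

*on some batch.*

*Proof.* See Appendices A.3 to A.5.

Theorem 2 matches Theorem 1, including the logarithm. For fixed $p$ and $d=B$, Theorem 3 allows memory for a constant fraction of the batch and still matches the exponent. Under its hypotheses, it also shows that exact gradients require at least $k+1$ passes.

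**The bounds apply to standard batch normalization.** Let $\mathrm{BN}$ have stabilizer $\epsilon$. For a batch of activations $a$ with mean $\bar a$,

$$
a-\lambda^{-1}\mathrm{BN}(\lambda\sqrt\epsilon\,a)=a-\frac{a-\bar a}{\sqrt{1+\lambda^2\operatorname{Var}(a)}}\ \longrightarrow\ \bar a\qquad(\lambda\to0).
$$

Use this residual block for each average in the shift network, recording the moments as $(a,\lambda a^2)$. The layers converge in $C^2$ on bounded sets, so $\kappa=O(k)$ for small $\lambda$. There are finitely many batches, so the gradients converge uniformly. Both lower bounds persist with their constants halved.

## 6 Completing the Training Step

**Removing the bias.** Random stopping (Rhee and Glynn, 2015) turns the passes into an unbiased estimator. Write the bound of Theorem 1 as $\varepsilon_1\rho^{(p-1)/2}$, where $\rho=C\log(B/M)/(\eta^2B)$.

**Corollary 4.** *If $4\rho\le\delta\le1/2$, there is an estimator with mean exactly $g$ and error at most $5\varepsilon_1/\sqrt\delta$ that makes $1/(1-\delta)$ passes in expectation.*

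*Proof.* Draw $P$ independently with $\Pr(P\ge p)=\delta^{p-1}$, and return

$$
\hat g_1+\sum_{p\ge2}\mathbf 1\{P\ge p\}\,\delta^{1-p}(\hat g_p-\hat g_{p-1}).
$$

Term $p$ has $L^2$ norm at most $2\varepsilon_1\delta^{-1/2}2^{2-p}$. Summing gives the error bound and convergence in $L^2$. The mean telescopes to $\lim_p\mathbb E\hat g_p=g$. ∎

For a fixed network and fixed $\delta$, microbatching thus adds no bias and only $O(\log B/B^2)$ variance to the large-batch stochastic gradient.

**Including the contrastive loss.** Let $a_i,b_i$ be image and text embeddings in the unit ball. The feature map $\Psi(a)=\bigoplus_{r\ge0}a^{\otimes r}/\sqrt{r!\,\tau^r}$ satisfies $\langle\Psi(a),\Psi(b)\rangle=e^{\langle a,b\rangle/\tau}$. Up to the constant $\log B$, the symmetric contrastive loss is the average of

$$
-\langle a_i,b_i\rangle/\tau+\tfrac12\log\langle\Psi(a_i),\mu\rangle+\tfrac12\log\langle\Psi(b_i),\mu'\rangle ,
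$$

where $\mu$ and $\mu'$ are the batch means of $\Psi(b_i)$ and $\Psi(a_i)$. This is one more coupling layer.

To obtain (2), extend the logarithm outside $[e^{-1/\tau},e^{1/\tau}]$ with bounded first and second derivatives, and project the new blocks onto balls. The iterates of these blocks are linear combinations of features already computed. For fixed $p$ and $\eta$, they can be represented using $O(B)$ stored embeddings, the same order as in BASIC.

**Removing Adam's buffer.** Every example has total coefficient $1/B$ in $\hat z$, so the control variates in (3) cancel from the gradient block. Hence $\hat g_p=\sum_t\Delta_t$, where each $\Delta_t$ is a multiple of a single-example gradient from the last pass.

Let $m,v$ be Adam's slots, and let all products be entrywise. Following the register technique of Ben-Or and Cleve (1992), proceed as follows.

1. Set $m\leftarrow\beta_1m/(1-\beta_1)$, then $v\leftarrow\beta_2v-(1-\beta_2)m^2$.
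2. During the last pass, apply $v\leftarrow v-2(1-\beta_2)m\Delta_t$.
3. Replay that pass in the same order, applying $m\leftarrow m+\Delta_t$.
4. Set $v\leftarrow v+(1-\beta_2)m^2$, then $m\leftarrow(1-\beta_1)m$.

Since $(m+\hat g_p)^2-m^2-2m\hat g_p=\hat g_p^2$, both slots receive exactly the Adam update for $\hat g_p$.

## 7 Limitations

**Smoothness is required.** Condition (2) covers activations such as GELU and SiLU. It excludes ReLU, whose derivative is discontinuous.

**The constants are worst-case.** The quantity $\kappa$ can be exponential in the depth and in $1/\tau$. We report no experiments and make no claim about wall-clock speed. The upper bounds are stated in real arithmetic, while the lower bounds count bits.

**Optimality is over a class of networks.** A particular network may admit a better method, especially if memory can hold the Jacobians of its statistics. For $p\ge2$, the optimal logarithmic factor remains open.

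## 8 Conclusion

A shuffled batch of size $B$ can be differentiated to accuracy near $1/B$ in one pass with microbatches of constant size. Each further pass gains nearly a factor $\sqrt B$, and in the worst case no algorithm gains a larger power unless its memory is proportional to the batch. Together with the buffer-free Adam update, this resolves both inexact steps identified by Pham et al. (2021) to any desired precision.

## Appendix A: Proofs

### A.1 General case: an average of contractions

For a random block vector $Y$ and positive weights $w$, write

$$
\|Y\|_w=\max_\ell\,(\mathbb E\|Y_\ell\|^2)^{1/2}/w_\ell .
$$

**Lemma 5.** *Let $f_1,\dots,f_B$ satisfy the first inequality of (2) for a nonnegative matrix $N$ with $Nw\le w/(1+\eta)$. The maps may be random with finitely many outcomes, independently of the shuffle. Let $z^*$ be the fixed point of their average, and suppose that*

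$$
\mathbb E\,\frac1B\sum_i\|f_i(z^*)_\ell-z^*_\ell\|^2\le s^2w_\ell^2\qquad\text{for all }\ell .
$$

*If $M\ge C\eta^{-4}$ and $B\ge4M$, then, with $L=\log(B/M)$, Algorithm 1 satisfies*

$$
\|\hat z-z^*\|_w\le\frac{Cs\sqrt L}{\eta^3B},\qquad
2M\|\hat z-z^*\|_w^2+\sum_{j=1}^{J-1}b_j\|z^j-z^*\|_w^2\le\frac{Cs^2L}{\eta^2}.
$$

*Proof.* Put $\gamma=1/(1+\eta)\le1-\eta/2$ and $\alpha=\eta/8$. The maps are $\gamma$-contractions in the weighted maximum norm, so all the fixed points exist and are unique. For any random point $z$, Minkowski's inequality gives

$$
\Big(\mathbb E\max_i\|f_i(z)_\ell-f_i(z^*)_\ell\|^2\Big)^{1/2}\le\gamma w_\ell\|z-z^*\|_w. \tag{4}
$$

*Step 1: the schedule.* Let $m_j=\min(n_j,B-n_j)$. For $1\le j<J$, we have $n_j\le(1+\alpha)n_{j-1}$ and $m_j\ge(1-\alpha)m_{j-1}$. For $1\le j\le J$, we have $b_j\ge\alpha m_{j-1}/2$.

Until it passes $B/2$, the number $n_j$ grows by a factor of at least $1+\alpha/2$ per chunk. Afterwards, $B-n_j$ is multiplied by at most $1-\alpha/2$ per chunk. Also $m_j\ge M/2$ for $j<J$. Therefore

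$$
J\le\frac{CL}\eta,\qquad\sum_{j<J}\frac1{m_j}\le\frac C{\eta M}. \tag{5}
$$

*Step 2: an error identity.* Define

$$
D_j(z)=F_j(z)-F_j(z^*),\qquad Y_j=t_j\big(D_j(z^j)-D_{j+1}(z^j)\big).
$$

Let $S_j$ be the sum of $f_i(z^*)-z^*$ over chunks $0,\dots,j$. After chunk $j$, summation by parts gives

$$
T=t_jF_j(z^j)+\sum_{1\le i<j}t_i\big(F_i(z^i)-F_{i+1}(z^i)\big).
$$

If every argument is replaced by $z^*$, the right side becomes the sum of $f_i(z^*)$ over chunks $1,\dots,j$. Subtracting, we obtain

$$
n_j(z^{j+1}-z^*)=MD_0(z^j)+t_jD_j(z^j)+S_j+\sum_{1\le i<j}Y_i. \tag{6}
$$

The same calculation applies to step 3 of the algorithm. Since $S_J=0$, it yields

$$
B(\hat z-z^*)=MD_0(\hat z)+t_JD_J(\hat z)+\sum_{1\le i<J}Y_i. \tag{7}
$$

*Step 3: the noise terms.* A sum of $n$ draws without replacement from $B$ vectors has variance $n(B-n)/(B-1)$ times their population variance. Thus $\|S_j\|_w\le s\sqrt{m_j}$.

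Condition on the maps and on the chunks before $j$. This fixes $z^j$. Chunks $j$ and $j+1$ are then disjoint uniform samples from the remaining examples, so $Y_j$ has conditional mean zero.

For disjoint uniform samples of sizes $b,b'$ from $n$ vectors $a_i$, the difference of the sample means has second moment

$$
\Big(\frac1b+\frac1{b'}\Big)\frac1{n-1}\sum_i\|a_i-\bar a\|^2\le2\Big(\frac1b+\frac1{b'}\Big)\max_i\|a_i\|^2 .
$$

Put $u_j=n_{j-1}\|z^j-z^*\|_w$. By (4) and Step 1, $\|Y_j\|_w^2\le Cu_j^2/(\eta m_{j-1})$.

The term $Y_j$ is determined by the maps and the chunks up to $j+1$. Hence, in each block, terms whose indices have equal parity are orthogonal. Every partial sum of the $Y_j$ therefore has norm at most $\sqrt Q$, where

$$
Q=\frac{CV}{\eta},\qquad V=\sum_{j=1}^{J-1}\frac{u_j^2}{m_{j-1}}<\infty .
$$

*Step 4: closing the recursion.* From $M(z^1-z^*)=MD_0(z^1)+S_0$, we get $u_1\le2s\sqrt{m_0}/\eta$. By (4) and (6),

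$$
u_{j+1}\le\gamma(1+\alpha)u_j+s\sqrt{m_j}+\sqrt Q .
$$

Since $\gamma(1+\alpha)(1-\alpha)^{-1/2}\le1-\eta/4$, induction gives

$$
u_j\le\frac4\eta\big(s\sqrt{m_{j-1}}+\sqrt Q\big).
$$

Insert this into the definition of $V$ and use (5):

$$
V\le\frac{Cs^2L}{\eta^3}+\frac{CV}{\eta^4M}.
$$

The assumption on $M$ absorbs the second term, so $V\le Cs^2L/\eta^3$. Equation (7) now gives $\|\hat z-z^*\|_w\le2\sqrt Q/(\eta B)$, which is the first claim.

For the second claim, $b_j\le\alpha m_{j-1}$ and $m_{j-1}\le n_{j-1}$ imply $\sum_{j=1}^{J-1}b_j\|z^j-z^*\|_w^2\le\alpha V$. The remaining term is bounded using the first claim and $M/B^2\le\eta^4$. ∎

The lemma does not require $N$ to be triangular. For example, gradient steps on smooth, strongly convex losses are contractions. At a fixed condition number and gradient variance, one shuffled pass therefore finds their empirical minimizer to distance $O(\sqrt{\log B}/B)$.

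### A.2 Special case: batch-coupled networks

*Proof of Theorem 1.* The weights satisfy $w=\sigma+(1+\eta)Nw$, so Lemma 5 applies to the first pass with $s=1$.

The maps (3) keep the same Lipschitz matrix and fixed point. Moreover,

$$
\tilde f_i(z^*)-z^*=a_i-\bar a,\qquad\text{where }a_i=f_i(z^*)-f_i(r_i).
$$

Centering does not increase the mean square. By (4) and the second claim of Lemma 5, the next pass satisfies the hypothesis with $s^2$ multiplied by $CL/(\eta^2B)$.

Iterate this $p-1$ times. Then apply the first claim to the last block, whose weight is $\kappa_\eta$. ∎

### A.3 The effect of a short message on a covariance

For a symmetric matrix $A$, let $A_+$ be its positive part. The function

$$
\operatorname{tr}A_+=\max_{0\preceq P\preceq I}\operatorname{tr}(PA)
$$

is monotone and subadditive.

We use the following case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Suppose $\xi\in\mathbb R^n$ has independent, centered, unit-variance entries with $\mathbb Ee^{a\xi_i}\le e^{a^2/2}$ for all $a$. Then every orthogonal projection $P$ satisfies

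$$
\Pr\big(|\xi^\top P\xi-\operatorname{tr}P|>t\big)\le2e^{-c\min(t^2/n,\,t)} .
$$

**Lemma 6.** *For such a vector $\xi$ and an event $E$ of probability $e^{-\Delta}$,*

$$
\|\mathbb E[\xi\mid E]\|^2\le2\Delta,\qquad\operatorname{tr}\big(I-\operatorname{Cov}(\xi\mid E)\big)_+\le C\sqrt{n(\Delta+1)} .
$$

*Proof.* Let $a=\mathbb E[\xi\mid E]$. Jensen's inequality gives

$$
e^{\|a\|^2}\le\mathbb E[e^{\langle a,\xi\rangle}\mid E]\le e^{\Delta+\|a\|^2/2},
$$

which proves the first bound.

The second bound is trivial if $\Delta>n$. Otherwise, for a suitable projection $P$, its left side equals

$$
\mathbb E[\operatorname{tr}P-\xi^\top P\xi\mid E]+\|Pa\|^2 .
$$

The variable inside the expectation is at most $n$. For $0\le t\le n$, its conditional upper tail is at most $\min(1,2e^{\Delta-ct^2/n})$. Integrate this tail and use $\|Pa\|^2\le2\Delta\le2\sqrt{n\Delta}$. ∎

Both lower bounds draw the batch at random. It suffices to bound the average squared error for each fixed choice of reading orders and internal randomness.

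We use two standard facts about deterministic protocols with independent uniform inputs. Given a transcript prefix, the inputs remain independent, and each is uniform on the set consistent with its owner's messages. If that owner sends at most $D$ bits and the set has density $e^{-\Delta}$, then $\mathbb E\Delta\le D$. For the second fact, fix the other inputs. The consistent sets then form a partition into at most $2^D$ cells, whose entropy is $\mathbb E\Delta$.

### A.4 The one-pass lower bound

*Proof of Theorem 2.* Draw independent biases $\pi_r$ uniformly from $[0,1]$. Given these, draw the first-layer signs independently with $\Pr(s_{i,1}[r]=1)=\pi_r$. Draw the second-layer signs independently and uniformly.

For each power of two $t\in[48M,B/2]$, let $I_t$ be the set of examples read at positions $t/2+1,\dots,t$. Put $Z_t=\sum_{i\in I_t}X_{i,2}$.

Reveal all first-layer signs, all examples outside these sets, and the memory states at their boundaries. The output is a function of the revealed information. Conditionally on it, the matrices $Z_t$ are independent, and $Bg$ equals a known vector plus $\sum_tZ_t\mu_1$. Thus

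$$
B^2\,\mathbb E\|\hat g-g\|^2\ge\sum_t\mathbb E\,q_t(\mu_1),
$$

where $q_t(v)$ is the conditional total variance of $Z_tv$. This is a positive semidefinite quadratic form determined by the first $t$ examples.

Given the first $t$ examples, the coordinates of $\mu_1$ are independent. Let $\delta_r$ be the posterior variance of $\pi_r$. The beta posterior satisfies

$$
\delta_r\le\frac1{4t},\qquad\mathbb E\delta_r=\frac1{6(t+2)}.
$$

Since $t\le B/2$, the conditional variance of $\mu_1[r]$ is at least $4(1-t/B)^2\delta_r/B\ge\delta_r/B$. Hence

$$
\mathbb E\,q_t(\mu_1)\ge\frac1B\,\mathbb E\sum_r\delta_r\,q_t(e_r).
$$

Because $d=B$, different examples occupy different diagonals of $Z_t$. So $q_t(e_r)$ equals $t/2$ minus the sum of the squared conditional means of the signs in column $r$. By Lemma 6, these squared means, summed over all columns, have expectation at most $2S=4MB$. Therefore

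$$
\mathbb E\,q_t(\mu_1)\ge\frac t{12(t+2)}-\frac Mt\ge\frac1{48}.
$$

There are at least $\lfloor\log_2(B/(96M))\rfloor\ge c\log(B/M)$ values of $t$. ∎

### A.5 The multi-pass lower bound

*Proof of Theorem 3.* Let $R=p+1$, and draw all signs independently and uniformly. Define

$$
A_j=\sum_iX_{i,j},\qquad u_0=\mathbf 1,\qquad u_j=A_ju_{j-1}.
$$

Then $g=u_R/(B^R\sqrt d)$.

*Step 1: separating the examples.* We find $R$ disjoint sets of size $\lfloor B/R^p\rfloor\ge2\beta B$ that occupy disjoint intervals in every reading order.

For the first order, take consecutive groups. Given sets of size $n$ and a further order, scan that order until some unfinished set has $\lfloor n/R\rfloor$ elements in the current scan. Keep those elements as its new version, and start a new scan from that point. Each unfinished set loses fewer than $\lfloor n/R\rfloor$ elements per scan, so all $R$ sets finish.

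Label the sets as follows. For $j=1,\dots,p$, let $I_j$ be the unlabeled set that comes last in pass $j$. Let $I_R$ be the remaining set. Then **$I_{j+1}$ precedes $I_j$ in pass $j$**.

Each residue modulo $d$ belongs to $B/d$ examples. Hence each set has at least $q=\lceil\beta d\rceil$ residues that occur at least $b=\lceil\beta B/d\rceil$ times. Trim $I_j$ to exactly $b$ examples from each of $q$ residues, and call this set of residues $W_j$. Write $m=qb\ge\beta^2B$, and define

$$
Z_j=\sum_{i\in I_j}X_{i,j},\qquad v_0=\mathbf 1,\qquad v_j=Z_jv_{j-1}/\sqrt m .
$$

Then

$$
v_j[r]=q^{-1/2}\sum_{a\in W_j}\xi_j[r,a]\,v_{j-1}[r+a], \tag{8}
$$

where the $qd$ entries of $\xi_j$ are independent normalized sums of $b$ signs.

*Step 2: a protocol.* Give player $j$ the layer-$j$ signs of $I_j$, and make all other signs public. In each pass, each player simulates the algorithm across its interval and announces the resulting memory state.

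We add two announcements to pass $j$. Player $j$ reveals all its signs. Player $j+1$ appends $Z_{j+1}y_j$, where $y_j=u_j-m^{j/2}v_j$. This is possible because

$$
y_1=(A_1-Z_1)\mathbf 1,\qquad y_{j+1}=Z_{j+1}y_j+(A_{j+1}-Z_{j+1})(y_j+m^{j/2}v_j),
$$

so by induction $y_j$ is public before pass $j$. In particular, $y_R$ is public at the end.

For $j\le p$, let $\mathcal F_j$ be the public information just before player $j$'s turn in pass $j$. Let $\mathcal F_R$ be the final public information. Put

$$
\Sigma_j=\operatorname{Cov}(\xi_j\mid\mathcal F_j),\qquad\Gamma_j=\operatorname{Cov}(v_j\mid\mathcal F_j).
$$

The vector $v_{j-1}$ is $\mathcal F_j$-measurable. For $j\ge2$, the labeling ensures that player $j$ is silent between $\mathcal F_{j-1}$ and $\mathcal F_j$. Hence **$\Sigma_j$ is $\mathcal F_{j-1}$-measurable**.

The appended vector has integer entries of magnitude at most $2B^R$. Up to $\mathcal F_j$, player $j$ has therefore sent at most $D=pS+Cpd\log(2B)$ bits. Lemma 6 and Jensen's inequality give

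$$
\mathbb E\operatorname{tr}(I-\Sigma_j)_+\le C\sqrt{qd(D+1)}. \tag{9}
$$

*Step 3: concentration of local norms.* Let

$$
\rho_{j,r}=q^{-1}\sum_{a\in W_j}v_{j-1}[r+a]^2 .
$$

Given $v_{j-1}$, the variables $v_j[r]^2$ are independent, with means $\rho_{j,r}$ and variances at most $2\rho_{j,r}^2$. In particular, $\mathbb Ev_j[r]^2=1$.

Let $K_j$ be the supremum of $\mathbb E(\sum_r\omega_rv_j[r]^2)^2$ over fixed probability vectors $\omega$ with entries at most $1/q$. Both $\rho_{j,r}$ and $\sum_r\omega_r\rho_{j,r}$ are averages of this form for $v_{j-1}$. Thus $K_j\le(1+2/q)K_{j-1}$, with $K_0=1$. Since $q\ge2R$,

$$
\mathbb E|1-\rho_{j,r}|\le\sqrt{(1+2/q)^R-1}\le2\sqrt{R/q}. \tag{10}
$$

*Step 4: propagating the uncertainty.* Let $\Theta_j=\mathbb E\operatorname{tr}(I-\Gamma_j)_+$. Player 1 has not spoken at $\mathcal F_1$, so $\Theta_1=0$.

For $j\ge2$, write (8) as $v_j=U^\top\xi_j$, where $U$ depends only on $v_{j-1}$. Then $\Gamma_j=U^\top\Sigma_jU$ and $U^\top U=\operatorname{diag}(\rho_{j,r})$. Consequently,

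$$
\operatorname{tr}(I-\Gamma_j)_+\le\sum_r|1-\rho_{j,r}|+\operatorname{tr}\big((I-\Sigma_j)_+UU^\top\big). \tag{11}
$$

For a $d\times d$ matrix $G$, let $\mathcal E(G)$ be $1/q$ times the direct sum, over $r$, of its principal submatrices on $r+W_j$. This linear map preserves positive semidefiniteness and trace. It satisfies $\mathcal E(I)=I/q$ and $UU^\top=\mathcal E(v_{j-1}v_{j-1}^\top)$.

Take $G=\mathbb E[v_{j-1}v_{j-1}^\top\mid\mathcal F_{j-1}]$. We have $G\preceq I+(G-I)_+$ and $0\preceq(I-\Sigma_j)_+\preceq I$. Since $\Sigma_j$ is $\mathcal F_{j-1}$-measurable, the last term of (11) has conditional expectation at most

$$
q^{-1}\operatorname{tr}(I-\Sigma_j)_++\operatorname{tr}(G-I)_+ .
$$

Moreover, $\mathbb E\operatorname{tr}G=d$ and $G\succeq\Gamma_{j-1}$, so

$$
\mathbb E\operatorname{tr}(G-I)_+=\mathbb E\operatorname{tr}(I-G)_+\le\Theta_{j-1}.
$$

*Step 5: combining the bounds.* Equations (9) to (11) give

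$$
\frac{\Theta_j}d\le\frac{\Theta_{j-1}}d+2\sqrt{\frac Rq}+C\sqrt{\frac{D+1}{qd}} .
$$

Under the hypotheses on $d$ and $S$, the last two terms sum to at most $1/(2p)$. Hence $\Theta_R\le d/2$, and so $\mathbb E\operatorname{tr}\Gamma_R\ge d/2$.

Both $\hat g$ and $y_R$ are $\mathcal F_R$-measurable, and $u_R=y_R+m^{R/2}v_R$. Therefore

$$
\mathbb E\|\hat g-g\|^2\ge\frac{m^R}{B^{2R}d}\,\mathbb E\operatorname{tr}\Gamma_R\ge\frac12\Big(\frac{\beta^2}B\Big)^{p+1}.
$$

Taking square roots proves the theorem. ∎
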